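# Integrating sparse causal structures from two unlinked datasets with overlapping individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Two datasets often describe many of the same individuals, but record different variables and carry no common IDs. Procedures such as ION use only the marginal distribution behind each dataset, and may have to leave much of the causal structure undetermined. This paper shows when the rest can be recovered from the datasets' *sampling errors*. Call a shared variable, or an edge between two variables that are never jointly measured, a *bridge*. Consider a discrete Bayesian network on $p$ variables, each recorded in at least one dataset, with bounded degree, conditional probabilities bounded away from zero, and a faithfulness margin. If the datasets have $N\ge p^C$ records each and a constant fraction of individuals in common, then $C\log\log p$ bridges suffice to recover the entire Markov equivalence class with high probability. The bridging edges, the marginal distributions and the common individuals are all unknown. The order $\log\log p$ is optimal in the worst case, and with so few bridges almost no record can be matched to its partner. The discrete procedure uses exhaustive search. For well-conditioned Gaussian networks, the same order of bridges suffices with polylogarithmically many records and $N^2p^{O(\log\log p)}$ operations.

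## 1 Introduction

Many causal questions involve variables held by different institutions. A health system and a tax authority, for example, keep records on much the same population, but each removes identifiers before releasing them. A researcher who wants to predict the medical effects of a change in income then has two tables, and no way to tell which rows belong together.

More precisely, let datasets $D_1,D_2$ measure variable sets $V_1,V_2$, without cross-dataset IDs. Tillman, Danks and Glymour [1] asked what such data reveal about the causal structure over $\mathbf V=V_1\cup V_2$. Their ION algorithm and its successors [2][3][4] search for the structures that agree with the independence relations in each marginal distribution. This information can be very weak. If the true graph consists of disjoint edges running from one dataset to the other, then both marginals are product distributions, wherever those edges lie. When the datasets describe different individuals, nothing more can be done. When they describe partly the same individuals, however, their sampling errors are correlated.

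Data of this kind are known as a *broken sample* [5]. One approach is to restore the matching between records. This requires mutual information of order $\log N$ between the two halves of a record [6], and has recently been studied for Gaussian data with an unknown relation between the halves [7][8]. Bai and Hsing [9] and Jiao, Wu and Xu [10] instead characterize when a *known* joint distribution can be distinguished from independence. We borrow from [10] the use of quadratic statistics in the two centered histograms. Correlated errors from overlapping samples are also familiar in genetics [11].

The closest causal result is due to Liu and Chen [12]. They recover a discrete causal structure on a fixed set of variables from the co-fluctuation of tables over many *labeled batches* of individuals, and show that a single release does not suffice for all networks. A batch label is itself a partial ID. We have one release and no such labels.

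We present the *Integration from Shared Noise* (ISN) algorithm. For a causally sufficient discrete network satisfying assumptions (A1)–(A4) below, it recovers the whole Markov equivalence class from $N\ge p^C$ records per dataset, provided there are at least $C\log\log p$ bridges (Theorem 2.2). This is all that the independence relations of a complete dataset would reveal. With $3\log\log p$ bridges, there are networks in which no procedure reliably finds even one edge, at any sample size (Theorem 3.2). ISN does not work by matching records, since near this threshold only a vanishing fraction can be matched (Theorem 3.3).

The idea is that $K$ bridges form a noisy key, which accepts almost all true pairs of records and a fraction $e^{-cK}$ of false pairs. False matches may far outnumber true ones. Once their expected contribution is subtracted, however, they nearly cancel. Searching over all keys costs only a factor polylogarithmic in $p$, which explains the threshold. The main difficulty is deciding what to subtract: the true marginals are unknown, and subtracting the empirical ones would erase the signal. We show that the locally learned causal structures supply a sufficiently accurate substitute.

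## 2 Integration from Shared Noise (ISN) Algorithm

### 2.1 Formal preliminaries

We use standard terminology for directed acyclic graphs (DAGs) [13]. The *pattern* of a DAG consists of its adjacencies and unshielded colliders, and determines its Markov equivalence class. The *moral graph* joins any two nodes that are adjacent or have a common child. Let $\operatorname{dep}(X,Y\mid S)$ be the total variation distance between $P_{XYS}$ and $P_SP_{X\mid S}P_{Y\mid S}$. With $p=|\mathbf V|$, we assume:

**(A1)** $P$ factorizes according to a DAG $G$ on $\mathbf V$ in which each node has at most $d$ neighbors.

**(A2)** Each variable is discrete with at least two values, and each entry of each conditional probability table is at least $\gamma$.

**(A3)** If $X,Y$ are adjacent and $|S|\le 2d^2$, then $\operatorname{dep}(X,Y\mid S)\ge\lambda$. The same bound holds if $X,Y$ are the ends of an unshielded triple and $|S|\le d$, provided that the middle node is a collider in $S$ or a non-collider outside $S$.

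**(A4)** Individuals $u$ have independent records $Z_u\sim P$. Dataset $D_i$ is the unordered collection of the restrictions to $V_i$ of the records $Z_u$, $u\in I_i$. Here $|I_1|=|I_2|=N$ and $|I_1\cap I_2|=\theta N$, with $\theta\ge\theta_0$.

Assumption (A3) is a quantitative form of adjacency- and orientation-faithfulness [14]. The algorithm knows the positive constants $d,\gamma,\lambda,\theta_0$, but not $\theta$. All other constants, including those in $O(\cdot)$, depend only on these four. Logarithms are natural, and $p$ is large.

A variable is *shared* if it lies in $V_1\cap V_2$, and *private* otherwise. A *bridge* is a shared variable, or an edge of $G$ between private variables of different datasets. Let $s$ be the number of bridges, and let $\partial$ be the set of at most $2s$ variables that occur in them. A variable outside $\partial$ has all its parents in its own dataset.

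Put $\eta=\gamma^{d+1}$. By (A1) and (A2), each value of a variable has probability at least $\eta$ given all the other variables. Hence, for disjoint $U,U'$,
$$P(z_U\mid z_{U'})\ge\eta^{|U|}.\tag{1}$$
Let $\partial^+$ consist of $\partial$ and its parents. This set separates the rest of $V_1$ from the rest of $V_2$ in the moral graph. Thus, with $C_0=2(d+1)\log(1/\eta)$,
$$P(z)=\frac{P(z_{V_1\cup\partial^+})P(z_{V_2\cup\partial^+})}{P(z_{\partial^+})}\le e^{C_0s}P(z_{V_1})P(z_{V_2}).\tag{2}$$

*Pattern search* is the following standard procedure, applied to estimated probability tables on sets of at most $d+2$ variables. Join $X$ and $Y$ unless some $S$ with $|S|\le d$ gives an estimated dependence below $\lambda/2$. Mark an unshielded triple as a collider when its middle node is outside the set found for its ends. Two non-adjacent nodes are independent given the parents of one of them. So, by (A3) and (1), tables with uniformly $o(1)$ error yield the correct pattern on any set of nodes whose parents are all available.

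For a positive distribution $Q$ and a set $S$ of variables, define the function
$$J_Q(S)(z)=\prod_{U\subseteq S}Q(z_U)^{(-1)^{|S\setminus U|}}.$$
Möbius inversion gives
$$Q(z_v\mid z_{\mathrm{pa}(v)})=\prod_{S:\ v\in S\subseteq\{v\}\cup\mathrm{pa}(v)}J_Q(S)(z).\tag{3}$$
Let $\mathcal S$ be the collection of sets having a member that is a child in $G$ of all the other members. That member is unique. Markov equivalent DAGs have the same collection, their *characteristic imset* [15]. Applying this to induced subgraphs, whether $S\in\mathcal S$ depends only on the pattern on $S$.

Finally, let $\hat P_i$ be the empirical distribution of the full records of $I_i$. Only its marginal on $V_i$ is observed. Its sampling error is $\xi_i=\sqrt N(\hat P_i-P)$. We write $\xi(f)=\int f\,d\xi$, and let $Z,Z'$ be independent draws from $P$.

**Lemma 2.1 (concentration).** Let $t\ge1$ and $i,j\in\{1,2\}$. For any distribution $P$, each of the following holds with probability $1-O(e^{-t})$.

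(i) If $f$ is Hilbert-space valued, $\|f\|\le b$ and $E\|f(Z)\|^2\le\sigma^2$, then $\|\xi_i(f)\|=O(\sigma\sqrt t+bt/\sqrt N)$.

(ii) If $|h|\le b$ and $Eh(Z,Z')^2\le\sigma^2$, then
$$(\xi_i\otimes\xi_j)(h)=\frac{|I_i\cap I_j|}{N}\big(Eh(Z,Z)-Eh(Z,Z')\big)+O(\sigma t+bt^2/\sqrt N).$$

*Proof.* Part (i) is Bernstein's inequality in Hilbert space [16].

For (ii), let $h^\circ$ be $h$ centered in each argument. The left side equals $N^{-1}\sum_{u\in I_i,u'\in I_j}h^\circ(Z_u,Z_{u'})$. By Hoeffding's inequality, the terms with $u=u'$ give the main term, with error $O(b\sqrt{t/N})$.

For two independent samples of size $O(N)$, and centered kernels $h_{uu'}$ bounded by $O(b)$, Theorem 3.3 of [17] bounds the double sum by
$$O\Big(t\big(\textstyle\sum Eh_{uu'}^2\big)^{1/2}+b\sqrt N\,t^{3/2}+bt^2\Big)$$
with probability $1-O(e^{-t})$. By decoupling [18], this tail bound also holds, up to constants, for the sum over $u\ne u'$ within one sample. Here $\sum Eh_{uu'}^2\le N^2\sigma^2$, and dividing by $N$ gives (ii). $\square$

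### 2.2 Formal statement of the algorithm

The subroutine ISN$(m,t)$ takes a presumed upper bound $m$ on $s$ and a precision parameter $t$. Set $K=\lceil C_1\log t\rceil$ and $\alpha=t^{-6}$. Call a set of variables *small* if it has at most $(2d^2+2)K+d+2$ members. Let $\mathcal F_k$ be the set of products of at most $k$ factors, each a function of at most $d+1$ variables with values in $[1/L,L]$. The constants $L,C_1,C_3$ are fixed in the proofs.

1. **Learn local structures:** Run pattern search on each dataset. Choose any set $\partial'$ of at most $2m$ variables that contains the shared variables, and whose deletion leaves both learned graphs with degree at most $d$.

2. **Assemble a base model:** Let $\mathcal S'_i$ contain each $S\subseteq V_i\setminus\partial'$ for which some DAG with the pattern learned on $S$ has a node that is a child of all the others. Set
$$H=\prod_{i=1,2}\ \prod_{S\in\mathcal S'_i}J_{\hat P_i}(S).$$

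3. **Fit references:** For each small $W\subseteq V_i$, let $R_{i,W}$ minimize $\sum_w(R(w)-\hat P_i(w))^2/\hat P_i(w)$ over the $W$-marginals $R$ of the measures $HF$, $F\in\mathcal F_{Lm}$. These measures need not be normalized.

4. **Score keys:** For configurations $x$ of $V_1$ and $y$ of $V_2$, let $x\vee y$ agree with $x$ on $V_1$ and with $y$ elsewhere. Write $x_U$ for $x_{U\cap V_1}$ and $y_U$ for $y_{U\cap V_2}$.

   (a) A *key* specifies $K$ disjoint blocks $B_k$, each a shared variable or a pair of private variables from different datasets. Let $B=\bigcup B_k$. For each block, the key also specifies a set $M_k\subseteq\mathbf V\setminus B$ of at most $2d^2$ variables, and a conditional probability table $q_k(z_{B_k}\mid z_{M_k})$ whose entries are multiples of $1/p$. Let $M=\bigcup M_k$.

   (b) Set $q(x,y)=0$ if $x,y$ disagree on a shared variable in $B$. Otherwise let $q(x,y)$ be $\prod_kq_k$ evaluated at $x\vee y$. The key's acceptance function is
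   $$\hat\kappa(x,y)=\min\left\{1,\ \frac{\alpha\,q(x,y)}{\hat P_1(x_B\mid x_M)\,\hat P_2(y_B\mid y_M)}\right\}.$$

   (c) For each set $U$ of at most $d+2$ variables, put $W_i=(B\cup M\cup U)\cap V_i$. For each configuration $w$ of $U$, compute
   $$T(U,w)=N\sum_{x,y}\hat\kappa(x,y)\,\mathbf 1\{(x\vee y)_U=w\}\,(\hat P_1-R_{1,W_1})(x)\,(\hat P_2-R_{2,W_2})(y),$$
   summing over configurations of $W_1$ and $W_2$. The key's *score* is the value for $U=\emptyset$.

5. **Return:** Choose a key with the highest score. Normalize each of its tables $T(U,\cdot)$ to sum to one, and run pattern search on them. Return the score, the tables and the pattern.

If no key exists, or if Steps 1–4 cannot be carried out, the score is zero.

The full ISN algorithm first calls ISN$((d+1)p,\,p^{C_3})$, where $C_3\ge3$. If the score is at least $\theta_0/2$, it returns the output of ISN$((d+1)p,\,p^3)$. Otherwise it returns the output of ISN$(\lceil\log^2p\rceil,\,\log^7p)$.

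### 2.3 Soundness and completeness of the algorithm

**Theorem 2.2 (correctness).** There is a constant $C$ with the following property. Suppose that (A1)–(A4) hold, $p\ge C$, $N\ge p^C$ and $s\ge C\log\log p$. Then, with probability at least $1-1/p$, ISN returns the pattern of $G$, and every entry of its tables is within $1/\log p$ of the true probability.

This follows from three results: the references are accurate, every key measures what it should, and some key accepts almost all true pairs.

In all three calls, $(m\log p)^2\le t\le p^{O(1)}$ and $t\ge\log^7p$. By (1), a small set has $p^{O(1)}$ configurations, each of probability at least $p^{-O(1)}$. Call a quantity *negligible* if it is bounded by $p^{O(1)}/\sqrt N$, with an exponent independent of $C$. We choose $C$ last, so that each negligible quantity below is at most $1/t$.

Every union bound below involves $\exp(O((m+K)\log p))=e^{o(t)}$ events, each of probability $O(e^{-t})$. "With high probability" therefore means with probability at least $1-e^{-t/2}$. In particular, by Hoeffding's inequality we may assume that
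$$|\xi_i(w)|\le\sqrt t\quad\text{for every configuration $w$ of every small set.}\tag{4}$$
For a signed measure $\nu$ on the configurations of $W$, write $\|\nu\|_*^2=\sum_w\nu(w)^2/P(w)$.

**Theorem 2.3 (reference accuracy).** If $s\le m$, then with high probability $\sqrt N\,\|R_{i,W}-P_W\|_*=O(t)$ for both $i$ and every small $W\subseteq V_i$.

*Proof.* We compare the base model with an ideal one, linearize the ideal model, and then analyze the minimization.

*The ideal model.* For $v\notin\partial$, let $i(v)$ index the dataset containing $v$, and set
$$\tilde P(z)=\prod_{v\notin\partial}\hat P_{i(v)}(z_v\mid z_{\mathrm{pa}(v)})\prod_{v\in\partial}P(z_v\mid z_{\mathrm{pa}(v)}).$$
By (4), the local patterns are correct outside $\partial$. So $\partial$ is an admissible choice in Step 1, although the algorithm may choose a different $\partial'$.

The collections $\mathcal S$ and $\mathcal S'_1\cup\mathcal S'_2$ agree on sets disjoint from $\partial\cup\partial'$. After expanding $\tilde P$ by (3), the factors belonging to those sets cancel in $H/\tilde P$. Each variable lies in at most $(d+1)2^d$ sets of either collection, so $O(m)$ factors remain. By (1) and (4), each is bounded above and below by positive constants.

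For a large enough integer $L$, both $H/\tilde P$ and $\tilde P/H$ therefore lie in $\mathcal F_{Lm}$. Thus $\tilde P$ is a candidate in Step 3, and every candidate has the form $\tilde PF$ with $F\in\mathcal F_{2Lm}$.

*Linearization.* For $v\notin\partial$, each value $a$ of $v$, and each configuration $c$ of its parents, define
$$\phi_{v,a,c}(z)=\frac{\mathbf 1\{z_{\mathrm{pa}(v)}=c\}\big(\mathbf 1\{z_v=a\}-P(a\mid c)\big)}{\sqrt{P(a,c)}},\qquad g_{v,a,c}=\xi_{i(v)}(\phi_{v,a,c}).$$
The vectors $\phi$ and $g$ have $O(p)$ coordinates. Write $\phi_v,g_v$ for the coordinates belonging to $v$. Direct calculation gives
$$\frac{\langle g_v,\phi_v(z)\rangle}{\sqrt N}=\frac{\hat P_{i(v)}(z_v,z_{\mathrm{pa}(v)})}{P(z_v,z_{\mathrm{pa}(v)})}-\frac{\hat P_{i(v)}(z_{\mathrm{pa}(v)})}{P(z_{\mathrm{pa}(v)})}.$$
Up to $O(t/N)$, this is the relative error of the estimated table of $v$. Multiplying over $v$, we have uniformly in $z$
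$$\tilde P(z)=P(z)\big(1+\langle g,\phi(z)\rangle/\sqrt N+O(p^2t/N)\big).$$
Let $\mu_F(w)$ be the mean of $\phi$ under the distribution proportional to $P(z)F(z)\mathbf 1\{z_W=w\}$, and put $\delta_F(w)=\langle g,\mu_F(w)\rangle$. Then
$$(\tilde PF)_W(w)=(PF)_W(w)\big(1+\delta_F(w)/\sqrt N+O(p^2t/N)\big).\tag{5}$$

*A bound independent of dimension.* For any vector $r$, the terms $\langle r_v,\phi_v(Z)\rangle$ are martingale differences when taken in a topological order of $G$, and each is $O(\|r_v\|)$. Hence, for a constant $A$,
$$E\langle r,\phi(Z)\rangle^2\le A\|r\|^2,\qquad Ee^{\langle r,\phi(Z)\rangle}\le e^{A\|r\|^2}.\tag{6}$$
If a distribution $Q$ satisfies $Q\le e^\tau P$, Jensen's inequality gives $\langle r,E_Q\phi\rangle\le\tau+A\|r\|^2$. Taking $r=E_Q\phi/(2A)$ yields $\|E_Q\phi\|^2\le4A\tau$. (The same argument bounds Fisher information in [19].) The distribution defining $\mu_F(w)$ allows $\tau=O(m+K)$, so
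$$\|\mu_F(w)\|^2=O(m+K)\le t.\tag{7}$$

*Three uniform estimates.* Put $\nu_F=(PF)_W-P_W$. We claim that with high probability, for all $i,W,w$ and all $F\in\mathcal F_{2Lm}$,
$$|\delta_F(w)|=O(t),\qquad|\xi_i(\delta_F)|=O(t^{3/2}),\qquad|\xi_i(\nu_F/P_W)|=O(\sqrt t\,\|\nu_F\|_*).\tag{8}$$

First fix $F$. Let $\phi^j$ keep the coordinates of $\phi$ with $i(v)=j$ and set the others to zero. Then $\delta_F(w)=\sum_j\xi_j(\langle\phi^j,\mu_F(w)\rangle)$, so the first estimate follows from (6), (7) and Lemma 2.1(i).

Next, $\xi_i(\delta_F)=\sum_j(\xi_j\otimes\xi_i)(h_j)$, where $h_j(z,z')=\langle\phi^j(z),\mu_F(z'_W)\rangle$. We have $Eh_j(Z,Z')=0$ and $Eh_j(Z,Z')^2=O(t)$. Conditioning on $Z_W$, and applying (7) both to $F$ and to the constant function $1$, gives $|Eh_j(Z,Z)|\le t$. Lemma 2.1(ii) now gives the second estimate.

To make these two estimates uniform, round the entries of the factors to a grid of mesh $\epsilon=p^{-C'}$, for a large integer constant $C'$. There are $\exp(O(m\log p))$ rounded products. Rounding multiplies $F$ by $1+O(m\epsilon)$ pointwise. By (4), it therefore changes the two quantities by at most $\epsilon p^{O(1)}\le1$.

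The third estimate must hold however small $\nu_F$ is, so we discretize its direction instead. Fix the variables on which each factor depends; there are $\exp(O(m\log p))$ choices. Each $\nu_F(w)$ is then a polynomial of degree $O(m)$ in $O(m)$ factor entries. If $\nu_F\ne0$, the signs of the $p^{O(1)}$ polynomials
$$\nu_F(w)-k\epsilon\,\nu_F(w'),\qquad k\in\mathbb Z,\ |k|\le1/\epsilon,$$
identify a coordinate of largest magnitude, its sign, and the ratio of every other coordinate to it within $\epsilon$.

By Warren's theorem in the form given in [20], $n\ge l$ polynomials of degree at most $D$ in $l$ real variables take at most $(8eDn/l)^l$ sign vectors, zeros included. So $\exp(O(m\log p))$ nonrandom representatives approximate every $\nu_F/\|\nu_F\|_\infty$ within $\epsilon$ in each coordinate. Apply Lemma 2.1(i) to each representative $\nu$, using $E(\nu/P_W)^2=\|\nu\|_*^2\ge1$. The approximation error is again at most $\epsilon p^{O(1)}\le1$. This proves (8).

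*The minimization.* Write $R_{i,W}=(\tilde PF)_W$, and put
$$\Delta=\sqrt N(R_{i,W}-P_W),\qquad\tilde\Delta=\sqrt N(\tilde P_W-P_W).$$
Since $\tilde P$ is a candidate, (4), (5) and minimality give the crude bound $\|\Delta\|_*\le p^{O(1)}$. Then (5) shows that $\nu_F$ is negligible, and that up to negligible terms
$$\Delta=\sqrt N\nu_F+P_W\delta_F,\qquad\tilde\Delta=P_W\delta_1.$$
Replacing the weights $\hat P_i(w)$ by $P(w)$ changes $N$ times the objective negligibly at these two candidates. Hence $\|\Delta-\xi_i\|_*^2\le\|\tilde\Delta-\xi_i\|_*^2+1$, with $\xi_i$ marginalized to $W$. Expanding the squares and applying (8),
$$\|\Delta\|_*^2\le O(t^2)+O(\sqrt t)\,\sqrt N\|\nu_F\|_*\le O(t^2)+O(\sqrt t)\,\|\Delta\|_*.$$
Therefore $\|\Delta\|_*=O(t)$. $\square$

Let $\kappa$ be the acceptance function obtained from $\hat\kappa$ by replacing $\hat P_1,\hat P_2$ with $P$. We abbreviate $\kappa(z_{V_1},z'_{V_2})$ to $\kappa(z,z')$. The next theorem says that false matches cancel for every key, including wrong ones.

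**Theorem 2.4 (soundness).** Every key satisfies $E\kappa(Z,Z')\le\alpha$. If $s\le m$, then with high probability, for every key and all $U,w$,
$$T(U,w)=\theta\,E\big[\kappa(Z,Z)\mathbf 1\{Z_U=w\}\big]+O(1/t).$$

*Proof.* For fixed $x_M,y_M$, the function $q$ sums to one over $x_B,y_B$. The ratio
$$\Lambda(x,y)=\frac{q(x,y)}{P(x_B\mid x_M)P(y_B\mid y_M)}$$
therefore has mean one on independent records. Since $\kappa=\min\{1,\alpha\Lambda\}$, the first claim follows.

Let $h=\kappa\,\mathbf 1\{(x\vee y)_U=w\}$, so that $Eh(Z,Z')^2\le Eh(Z,Z')\le\alpha$. Let $\Delta_i=\sqrt N(R_{i,W_i}-P_{W_i})$. By Theorem 2.3, $\|\Delta_i\|_*=O(t)$. By (4), $\sup|\hat\kappa-\kappa|$ is negligible, and the measures $\xi_i-\Delta_i$ on $W_i$ have total variation $p^{O(1)}$. Thus, up to a negligible term,
$$T(U,w)=\big((\xi_1-\Delta_1)\otimes(\xi_2-\Delta_2)\big)(h).$$

There are $p^{O(K)}$ possible functions $h$, all nonrandom. For each of them, Lemma 2.1(ii) gives
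$$(\xi_1\otimes\xi_2)(h)=\theta Eh(Z,Z)+O(1/t).$$
By Lemma 2.1(i), the function $y\mapsto\xi_1(h(\cdot,y))$ has $L^2(P)$ norm $O(\sqrt{\alpha t})$ plus a negligible term. Cauchy–Schwarz then gives $(\xi_1\otimes\Delta_2)(h)=O(1/t)$, however $\Delta_2$ depends on the data. The other cross term is symmetric. Finally,
$$|(\Delta_1\otimes\Delta_2)(h)|\le\sqrt\alpha\,\|\Delta_1\|_*\|\Delta_2\|_*=O(1/t).\qquad\square$$

Soundness prevents a bad key from scoring well. Conversely, we need some key to be good.

**Theorem 2.5 (completeness).** There are constants $C_1,C_2$ such that, if $s\ge C_2K$, some key satisfies $E\kappa(Z,Z)\ge1-2/t$.

*Proof.* The moral graph has degree at most $d^2$, and each variable occurs in at most $d$ bridges. With $C_2=2d(1+d^2+d^4)$, we can greedily choose $K$ bridges $B_k$ at pairwise moral distance at least three. Let $M_k$ be the set of moral neighbors of $B_k$ outside $B_k$. All these sets are disjoint. Given $Z_M$, the blocks are independent, with laws $P(\cdot\mid Z_{M_k})$. Let $\Lambda_*$ be the ratio $\Lambda$ built from these exact tables.

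Let $A_k$ be the matrix with entries $\sqrt{P(z_{B_k}\mid Z_{M_k})}$, with rows indexed by the value seen in $D_1$ and columns by the value seen in $D_2$. For a shared variable it is diagonal. Its Frobenius norm is one, so its largest singular value $\sigma_k$ is at most one. The vectors $a=\sqrt{P(x_B\mid x_M)}$ and $b=\sqrt{P(y_B\mid y_M)}$ have unit length, and so
$$E\big[\Lambda_*(Z,Z)^{-1/2}\mid Z_M\big]=a^\top(A_1\otimes\dots\otimes A_K)\,b\le\prod_k\sigma_k.$$

For a shared variable, (1) gives $\sigma_k^2\le1-\eta$.

For an edge, take nonnegative leading singular vectors of $A_k$. Their squared entries define a product distribution whose Hellinger affinity with the block's conditional law is $\sigma_k$. The total variation distance between the two is thus at most $\sqrt{1-\sigma_k^2}$. The block's law is then within $3\sqrt{1-\sigma_k^2}$ of the product of its own marginals. By (A3), some configuration of $M_k$ must have $\sigma_k^2\le1-\lambda^2/9$. By (1), that configuration has probability at least $\eta^{2d^2}$ given $Z_{M_1},\dots,Z_{M_{k-1}}$.

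It follows that $E\prod_k\sigma_k\le e^{-cK}$, where $c>0$ depends only on $d,\gamma,\lambda$.

The exact tables have entries at least $\eta^2$, and $K=O(\log p)$. Rounding them to multiples of $1/p$ therefore gives a key with $\Lambda\ge\Lambda_*/2$. Since $1-\min\{1,x\}\le x^{-1/2}$,
$$1-E\kappa(Z,Z)\le\sqrt{2/\alpha}\;e^{-cK}.$$
Taking $C_1=4/c$ makes this at most $2/t$. $\square$

*Proof of Theorem 2.2.* Consider a call with $C_2K\le s\le m$. By Theorems 2.4 and 2.5, the highest score is at least $\theta-O(1/t)$. By Theorem 2.4 again, the chosen key has $E\kappa(Z,Z)\ge1-O(1/t)$. Its tables therefore satisfy $T(U,w)=\theta P(w)+O(1/t)$. After normalization their error is $O(1/t)\le1/\log p$, and pattern search is correct.

It remains to check that the final call is of this kind. The first call always has $s\le m$.

If its score is at least $\theta_0/2$, then Theorem 2.4 and (2) give
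$$\theta_0/4\le E\kappa(Z,Z)\le e^{C_0s}p^{-6C_3}.$$
For large enough $C_3$ this forces $s\ge C_2\lceil3C_1\log p\rceil$, as the call with $t=p^3$ requires.

If its score is below $\theta_0/2$, then Theorems 2.4 and 2.5 force $s<C_2\lceil C_1C_3\log p\rceil\le\log^2p$. The hypothesis $s\ge C\log\log p$ supplies the other inequality required by the call with $t=\log^7p$.

The three calls together have failure probability at most $3\exp(-\tfrac12\log^7p)\le1/p$. $\square$

### 2.4 Complexity of the algorithm

Step 4 examines $p^{O(K)}$ keys. The dominant cost is Step 3, which marginalizes tables of exponential size and globally minimizes polynomials in $O(m)$ real variables. Theorem 2.2 is thus a statement about what can be learned, and we make no efficiency claim for discrete ISN. Nor have we optimized the exponent of $p$ in the sample size. For Gaussian data, a symmetry makes Steps 1–3 unnecessary, as we show next.

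## 3 Further Results

### 3.1 Gaussian data

A shared Gaussian variable is almost surely an ID, so we take $V_1\cap V_2=\emptyset$. Constants may now also depend on a known bound $\beta\ge1$.

**Theorem 3.1 (Gaussian recovery).** Let $P$ be Gaussian with unknown mean and unknown covariance whose eigenvalues lie in $[1/\beta,\beta]$. Assume (A1), (A3) and (A4), with $\operatorname{dep}$ the absolute partial correlation. If $p\ge C$, $N\ge\log^9p$ and $s\ge C\log\log p$, then a randomized algorithm returns the pattern of $G$ with probability at least $1-1/p$, using $N^2p^{O(\log\log p)}$ arithmetic operations.

*Proof.* Suppose first that the mean is zero. Let $t=\log^2p$ and $K=\lceil C'\log\log p\rceil$, with $C'$ large. A key now consists of $K$ disjoint pairs $(a_k,b_k)\in V_1\times V_2$ and signs $\epsilon_k$. Put
$$\omega(x,y)=\sum_k\epsilon_kx_{a_k}y_{b_k},\qquad\kappa=\mathbf 1\{|\omega|\ge\lambda K/(2\beta)\}.$$
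For $h_0=\kappa\operatorname{sgn}\omega$ and for each $h_{ab}=\kappa\operatorname{sgn}(x_ay_b)$, compute
$$T(h)=\frac1N\sum_{x\in D_1,\,y\in D_2}h(x,y).$$
These functions are odd in each argument, so $T(h)=(\xi_1\otimes\xi_2)(h)$.

For both true and independent pairs, $\omega$ is a quadratic form in a standard Gaussian vector, with operator norm $O(1)$ and squared Frobenius norm $O(K)$. By the Hanson–Wright inequality [21], it deviates from its mean by $\lambda K/(2\beta)$ or more with probability at most $2e^{-cK}$. Hence every key has $E\kappa(Z,Z')\le2e^{-cK}$. Lemma 2.1(ii) then gives
$$T(h)=\theta Eh(Z,Z)+o(1)$$
for all $p^{O(K)}=e^{o(t)}$ functions $h$ simultaneously.

Since $s\ge2dK$, there are $K$ disjoint bridges. With the correct signs, they give $E\omega(Z,Z)\ge\lambda K/\beta$, and so $Eh_0(Z,Z)=1-o(1)$. The key maximizing $T(h_0)$ therefore has $T(h_0)=\theta+o(1)$ and $E\kappa(Z,Z)=1-o(1)$. For this key,
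$$\frac{T(h_{ab})}{T(h_0)}=E\operatorname{sgn}(Z_aZ_b)+o(1)=\frac2\pi\arcsin\operatorname{corr}(Z_a,Z_b)+o(1).$$
Together with the sample correlations within each dataset, this estimates all correlations with uniformly $o(1)$ error. By the eigenvalue bounds, the same holds for partial correlations of order at most $d$. Pattern search is therefore correct.

If the mean is unknown, first shift each column so that its sample mean equals $\zeta/\sqrt N$, with an independent standard normal $\zeta$ for each column. A given $T(h)$ uses $O(K)$ columns. Consider those columns, centered at their true means, together with their variables $\zeta$. The shift exchanges each $\zeta$ with its column's component along the constant unit vector. This is an orthogonal map that fixes a subspace of codimension $O(K)$.

The covariances before and after the exchange thus have eigenvalues in $[1/\beta,\beta]$ and differ by a matrix of rank $O(K)$. After simultaneous diagonalization, the two laws differ in only $O(K)$ coordinates, with variance ratios in $[\beta^{-2},\beta^2]$. The moment of order $1+1/(2\beta^2)$ of their density ratio is therefore $e^{O(K)}$. By Hölder's inequality, each failure probability $O(e^{-t})$ becomes at most $e^{O(K)-c't}$ for a constant $c'>0$. The union bound still applies. $\square$

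### 3.2 Lower bounds

We first show that the order $\log\log p$ cannot be improved. Let $V_1,V_2$ be disjoint sets of size $p/2$, and let $\theta=1$. Let $G$ consist of $s$ disjoint edges between these sets, chosen uniformly at random. The variables are either all uniform on $\{-1,1\}$ or all standard normal, and the ends of each edge have correlation $1/2$. These networks satisfy our assumptions with $d=1$, $\gamma=\lambda=1/4$ and $\beta=2$.

**Theorem 3.2 (necessity of bridges).** If $1\le s\le3\log\log p$, then for every $N$, any procedure that names a pair of variables names an edge of $G$ with probability at most $p^{-1+o(1)}$.

*Proof.* We use the second-moment bound of [9][10], and include its short derivation. List the records in random order, and let $P_0$ be the law of the data when there are no edges.

For one individual, the likelihood ratio is $\sum_a2^{-|a|}f_a(x)f'_a(y)$. Here $f_a,f'_a$ are the orthonormal Walsh or Hermite polynomials in the ends of the $s$ edges, and $|a|$ is their degree. The likelihood ratio of the data is thus
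$$L_G=\sum_{a_1,\dots,a_N}\Big(\prod_u2^{-|a_u|}f_{a_u}(x_u)\Big)\frac1{N!}\sum_\pi\prod_uf'_{a_u}(y_{\pi(u)}).$$
Distinct sequences $(a_u)$ give orthogonal terms under $P_0$. The squared norm of the average over permutations $\pi$ is the reciprocal of the number of rearrangements of the sequence. Each multiset of indices therefore contributes $\prod_u4^{-|a_u|}$ to $E_0L_G^2$, so
$$E_0L_G^2\le\prod_{a\ne0}(1-4^{-|a|})^{-1}\le\exp\big((4/3)^{s+1}\big)=p^{o(1)}.$$
The last step uses $3\log(4/3)<1$.

Under $P_0$, the named pair is an edge of the random graph $G$ with probability at most $4s/p^2$. Cauchy–Schwarz bounds the actual probability by $(4sp^{-2}p^{o(1)})^{1/2}$. $\square$

We next show that Theorem 2.2 could not have been obtained by first reconstructing a complete dataset.

**Theorem 3.3 (records cannot be matched).** Assume (A1), (A2) and (A4), and let $n=\theta N\ge2$. Suppose a procedure is told $P$ and which records belong to common individuals, and outputs a bijection between those records. The expected fraction that it matches correctly is at most $(C_0s+1)/\log n$.

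*Proof.* The other records are independent of the common ones and can be ignored. List the common records in random order, and let $X$ be the number of correct matches.

Let $Q$ be the law under which the two lists and the true matching are mutually independent, with their actual marginal laws. By (2), the actual joint law has density at most $e^{C_0sn}$ with respect to $Q$. Under $Q$, the variable $X$ counts the fixed points of a uniform permutation, so
$$E_Qn^X=\sum_{k\le n}\frac{(n-1)^k}{k!}\le e^n.$$
Jensen's inequality now gives $EX\log n\le\log En^X\le(C_0s+1)n$. $\square$

For $s=O(\log\log p)$ and $N\ge p$, this fraction tends to zero.

## 4 Conclusion

Without cross-dataset IDs, causal inference has usually been limited to what the marginal distributions imply. When two datasets have a constant fraction of individuals in common, this limit can be passed. For sparse networks satisfying our positivity and faithfulness conditions, order $\log\log p$ bridges suffice to learn the full Markov equivalence class, and are necessary in the worst case. The structure can be learned even when almost no individual can be matched across the datasets.

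Our results assume two datasets, independent individuals, and no hidden variables beyond those measured in the other dataset. It remains open whether the discrete case admits an efficient algorithm or a polylogarithmic sample size, and whether the threshold survives arbitrary latent confounding.
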